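\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hp}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Real}{\mathbb{R}}
\renewcommand{\baselinestretch}{1.15}

\begin{document}
\title{When Can Nonparametric Encompassing Be Tested?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test of nonparametric encompassing involves two nuisance regressions. We let them range over arbitrary classes, with a bounded outcome and no restriction on the distribution of the conditioning regressors. Uniformly consistent tests exist if the mutual fat-shattering dimension of the classes is finite at every scale, even when neither regression can be learned. For a binary rival regressor and classes bounded by one half, this condition is also necessary. We bound the separation rate through a new chaining inequality for the product of two prediction errors. If the uniform entropies are at most of orders $\gamma^{-1/a}$ and $\gamma^{-1/b}$ with $a\le b<1/2$, we obtain the rate $n^{-(a+b)/(1+2a)}$. It cannot be improved under these conditions alone, and it is faster than the double machine learning rate whenever $a<b$. If one exponent exceeds $1/2$, a wild bootstrap test is asymptotically exact. Our statistics solve convex programs of exponential size.
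\end{abstract}

\section{Introduction}

One model encompasses another if it can account for the other's results, see Mizon and Richard (1986) and Gouri\'eroux and Monfort (1995). Lapenta and Lavergne (2022) carried this principle over to nonparametric regressions. The regression $m(W)=\E(Y|W)$ encompasses the regression of $Y$ on rival covariates $X$ when $\E(Y-m(W)|X)=0$. The same restriction is used to test exogeneity in nonparametric instrumental regression (Blundell and Horowitz, 2007; Song and Yuan, 2026).

Their tests correlate residuals with instruments $\phi_s(X)$. Two nuisance functions are involved, namely $m$ and $\iota_s(W)=\E(\phi_s(X)|W)$. Both are assumed to have more than $\dim(W)/2$ derivatives, as is the density of $W$. Some assumption is to be expected, since Shah and Peters (2020) showed that even conditional independence cannot be tested in an unrestricted model. Our aim is to find out which assumptions on the two nuisance functions make encompassing testable, and at what rate. We suppose that $|Y|\le1$, $m\in\M$, and $\iota_s\in\F$, for arbitrary classes $\M$ and $\F$. The law of $W$ is unknown and unrestricted. Our upper bounds hold for any rival. Our lower bounds are for a binary rival and classes with values in $[-1/2,1/2]$.

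Our first contribution is a necessary and sufficient condition in that setting. Encompassing can be tested with uniform consistency exactly when, at each scale, the two classes cannot shatter arbitrarily large \emph{common} sets. Neither class needs to be learnable. For instance, let $W$ be bivariate and $m$ increasing in both coordinates. If $\iota_s$ is increasing in one coordinate and decreasing in the other, one can test at the parametric rate up to logarithms. If $\iota_s$ is increasing in both, no test has worst-case power above its size.

Our second and main contribution is a chaining inequality that replaces the product of rates on which locally robust inference rests (Chernozhukov et al., 2018, 2022). Suppose $m$ and $\iota_s$ can be described with $2^j$ nats up to errors $e_j$ and $f_j$. We estimate the encompassing moment with an error of order at most
\[
\frac1{\sqrt n}+\sum_{0\le j\le\lceil\log_2 n\rceil}\min\Big(e_j,\sqrt{2^j/n}\Big)\min\Big(f_j,\sqrt{2^j/n}\Big).
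\]
Only errors at the same level of complexity are multiplied. The statistic does not require knowledge of $e_j$ or $f_j$. A version of the inequality depends only on the sizes of commonly shattered sets.

Our third contribution is the best rate that entropy can guarantee. For uniform entropies of orders $\gamma^{-1/a}$ and $\gamma^{-1/b}$ with $a\le b<1/2$, it is $n^{-(a+b)/(1+2a)}$. When $b>1/2$, our statistic is first-order equivalent to the one that uses the true nuisance functions, however small $a>0$ may be, and the wild bootstrap is valid. Since the encompassing moment is an expected conditional covariance, these results also apply to the estimation of that functional.

Our work is related to several ways of going beyond the product of rates. That product is optimal when nothing is known but the accuracy of two pilot estimators (Balakrishnan, Kennedy, and Wasserman, 2023). It can be beaten under H\"older smoothness (Robins et al., 2008; Newey and Robins, 2017; McGrath and Mukherjee, 2022), under approximate sparsity (Bradic et al., 2019), and for linear functionals of a regression in a Donsker class (Hirshberg and Wager, 2021). The closest results for general classes are those of Gu et al.\ (2026) and Gu (2026). In a partially linear model, the former bound the error by $n^{-1/2}$ plus the approximation error and the squared stochastic error of one learner. The latter treats a learner used for both nuisance functions. Stopping our chain at a single level yields a bound of this type, while using all levels yields a better exponent when $a\ne b$. Moreover, the error of a partially linear model has mean zero given all regressors, which encompassing does not imply.

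The mutual fat-shattering dimension is due to Hu and Peale (2023), who showed that it governs the existence of multiaccurate predictors. The qualitative sufficiency of our condition can be deduced from their results by sample splitting. Its necessity for testing, and the rates we obtain, are new to our knowledge. We borrow their reduction to partial concepts, along with a lemma of Alon et al.\ (2021). Our chaining argument combines the method of Dudley (1967) with the information bound for sequential prediction used by Yang and Barron (1999). Asadi, Abbe, and Verd\'u (2018) chained information bounds for a different purpose.

Section \ref{sec:frame} sets up the problem. Section \ref{sec:stat} builds the statistics, and Section \ref{sec:rates} states the upper and lower bounds. Section \ref{sec:boot} deals with the bootstrap and Section \ref{sec:concl} concludes. Proofs are gathered in Section \ref{sec:proofs}.

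\section{Encompassing and Mutual Shattering}\label{sec:frame}

\subsection{The Testing Problem}

\begin{hp}\label{A1}
(i) $(Y_i,W_i,X_i)$, $i=1,\dots,n$, $n\ge2$, are independent copies of $(Y,W,X)$, where $|Y|\le1$ and $W$ lies in a Borel set $\mathcal W\subset\Real^p$.
(ii) The instruments $\phi_s(x)\in[-1,1]$ are jointly measurable in $(s,x)$, and $\mu$ is a probability measure on the Euclidean index $s$.
(iii) $\M$ and $\F$ are nonempty classes of measurable functions from $\mathcal W$ to $[-1,1]$. Each has a countable subclass whose restrictions to any finite set are dense in those of the class.
\end{hp}

This assumption is maintained throughout. Let $\mathcal P$ be the set of all laws such that $m\in\M$ and $\iota_s\in\F$ for every $s$. With $\varepsilon=Y-m(W)$ and $u_s=\phi_s(X)-\iota_s(W)$, define
\[
\psi_s=\E[\varepsilon\phi_s(X)]=\E[\varepsilon u_s],\qquad
\Delta=\Big(\int\psi_s^2\,d\mu(s)\Big)^{1/2}.
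\]
The null hypothesis $H_0:\E(\varepsilon|X)=0$ implies $\Delta=0$. The converse holds for suitable instruments, such as $\phi_s(x)=\cos(s'x-\pi/4)$ with standard Gaussian $\mu$ (Bierens, 1982).

The \emph{separation rate} $r_n$ is the infimum of the $r>0$ for which some test has the following property. Its size over the null laws in $\mathcal P$, plus its largest probability of acceptance over the laws in $\mathcal P$ with $\Delta\ge r$, is at most $1/2$.

We speak of the \emph{binary case} when $X\in\{-1,1\}$, the only instrument is $\phi(X)=X$, and both classes take values in $[-1/2,1/2]$. We then drop the index $s$. As $\E\varepsilon=0$, $H_0$ is then equivalent to $\psi=0$.

\subsection{Mutual Dimension}

\begin{defn}
A class $\M$ \emph{$\gamma$-shatters} a finite set $S\subset\mathcal W$ if there is a function $m_0$ on $S$ such that, for each $\sigma\in\{-1,1\}^S$, some $m\in\M$ satisfies $\sigma(w)(m(w)-m_0(w))\ge\gamma$ for all $w\in S$. The \emph{mutual dimension} $d(\gamma,\eta)$ is the supremum of the sizes of the sets that are both $\gamma$-shattered by $\M$ and $\eta$-shattered by $\F$.
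\end{defn}

A single class can be learned uniformly over all designs only if the sets it shatters at each scale have bounded size (Bartlett, Long, and Williamson, 1996). The mutual dimension can be finite although both classes fail this condition.

\paragraph{Example.}
Let $\mathcal W=[0,1]^2$ and consider Borel functions with values in $[-1/2,1/2]$. Let $\M$ contain those that are nondecreasing in both coordinates. Let $\F$ contain those that are nondecreasing in the first and nonincreasing in the second. At scale $1/2$, $\M$ shatters every finite subset of the antidiagonal, and $\F$ every finite subset of the diagonal.

Now let $S$ be $\gamma$-shattered by $\M$ and $\eta$-shattered by $\F$. If $w\ne w'$ belong to $S$ and $w\le w'$ coordinatewise, the sign pattern $(1,-1)$ gives $m_0(w')\ge m_0(w)+2\gamma$. A totally ordered subset of $S$ thus has at most $1/(2\gamma)$ points. A subset of pairwise incomparable points is totally ordered for the order that defines $\F$, so it has at most $1/(2\eta)$ points. Grouping the points of $S$ by the length of the longest increasing sequence that ends at them yields
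\begin{equation}\label{eq:mono}
d(\gamma,\eta)\le 1/(4\gamma\eta).
\end{equation}
If instead $\F=\M$, then $d(1/2,1/2)=\infty$.

\section{Test Statistics}\label{sec:stat}

Our goal is to approximate the infeasible locally robust moment
\[
\bar\psi_s=n^{-1}\sum_{i=1}^n\varepsilon_iu_{is}.
\]
We condition on the design $W_1,\dots,W_n$, fix $s$, and write $Z_i=\phi_s(X_i)$. The pairs $(Y_i,Z_i)$ are then independent, with mean vectors $m,\iota\in[-1,1]^n$. The dependence within each pair is arbitrary. We use the notation
\[
\|v\|_n^2=n^{-1}\sum_{i=1}^n v_i^2,\qquad \rho_j=\sqrt{2^j/n},\qquad J_n=\lceil\log_2n\rceil,\qquad x\wedge y=\min(x,y).
\]
Unless stated otherwise, $C$ is an absolute constant whose value can change between occurrences.

\subsection{Chains of Descriptions}

\begin{defn}
Let $\Theta\subset[-1,1]^n\times[-1,1]^n$. A \emph{description} of $\Theta$ of length $h$ and accuracies $(e_\ell,f_\ell)_\ell$ is a partition of $\Theta$ into at most $\exp(h)$ cells with the following property. Each cell has reference vectors $m^\circ,\iota^\circ$ and a partition of $\{1,\dots,n\}$ into possibly empty blocks $I_\ell$ such that
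\[
\|(m-m^\circ)\1_{I_\ell}\|_n\le e_\ell,\qquad
\|(\iota-\iota^\circ)\1_{I_\ell}\|_n\le f_\ell
\]
for every $(m,\iota)$ in the cell and every $\ell$. A \emph{chain} consists of one description of length $2^j$ for each $j=0,\dots,J_n$. If its accuracies are $(e_{j\ell},f_{j\ell})$, we set
\begin{align*}
\Gamma&=\min_{0\le J\le J_n}\Big\{\sum_{j<J}\sum_\ell(e_{j\ell}\wedge\rho_j)(f_{j\ell}\wedge\rho_j)+\sum_\ell e_{J\ell}f_{J\ell}\Big\},\\
\delta^2&=1\wedge\min_{0\le j\le J_n}\Big\{\rho_j^2+\sum_\ell(e_{j\ell}^2+f_{j\ell}^2)\Big\}.
\end{align*}
\end{defn}

Ordinary coverings of the two classes give descriptions with a single block. With several blocks, a cell can pin down $m$ at some observations and $\iota$ at the others.

\subsection{Minimax Moment}

Let $\Theta_1,\dots,\Theta_R$ be sets equipped with chains, and define
\[
B_r=\Gamma_r+\delta_r/\sqrt n+(1+\log R)/n.
\]
Round each $Y_i$ and $Z_i$ at random, independently and without bias, to a neighboring point of the grid $n^{-1}\mathbb Z\cap[-1,1]$. This preserves $m$ and $\iota$. The rounded data $D$ lie in a finite set $\mathcal D$.

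A parameter $\theta$ is a list of $n$ laws for the rounded pairs whose means $(m,\iota)$ belong to some $\Theta_r$. Let $r(\theta)$ be such an index with the smallest $B_r$. Let $g$ solve the convex program
\begin{equation}\label{eq:prog}
\min_{g\in[-4,4]^{\mathcal D}}\ \sup_\theta\ B_{r(\theta)}^{-2}\,
\E_\theta\big(g(D)-\bar\psi\big)^2,
\end{equation}
where $\bar\psi$ is computed from the rounded pairs. Our estimator $\widehat\psi$ is the average of $g(D)$ over the rounding.

\begin{prop}\label{prop:core}
For any independent pairs $(Y_i,Z_i)\in[-1,1]^2$ whose mean vectors $(m,\iota)$ belong to $\Theta_r$,
\[
\E\Big(\widehat\psi-n^{-1}\sum_{i=1}^n(Y_i-m_i)(Z_i-\iota_i)\Big)^2\le CB_r^2.
\]
\end{prop}

The reason is as follows. By duality it is enough to do well under any prior. We then predict each pair from the previous ones and multiply the two residuals. Revealing the descriptions one after the other splits both prediction errors into martingale increments for the \emph{same} filtration, so that products across different levels have mean zero. The increment at level $j$ is bounded by the error left at that level. It is also bounded by a multiple of $\rho_j$, because $2^j$ nats cannot change $n$ predictions by more.

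\subsection{ICM Statistic}

We apply the same rule for each $s$ and form the Integrated Conditional Moment (ICM) statistic\footnote{Our final bounds are positive and continuous in $(m,\iota)$. By Assumption \ref{A1}(iii), the worst ratio of the risk of a fixed rule to such a bound is measurable in the design. A measurable choice of $g$ is the first rational-valued rule, in a fixed enumeration, that meets the bound with a doubled constant.}
\[
S_n=n\int\widehat\psi_s^{\,2}\,d\mu(s).
\]
Suppose $\E(\widehat\psi_s-\bar\psi_s)^2\le B^2$ for all $s$ and all laws in $\mathcal P$. Since $\bar\psi_s$ has mean $\psi_s$ and variance at most $4/n$,
\[
\E\int(\widehat\psi_s-\psi_s)^2\,d\mu(s)\le(B+2/\sqrt n)^2.
\]
By Markov's inequality, rejecting when $S_n>(\sqrt nB+2)^2/\alpha$ gives a test of level $\alpha$ for every $n$. Its power is at least $1-\alpha$ when $\Delta\ge2(B+2/\sqrt n)/\sqrt\alpha$. Taking $\alpha=1/4$,
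\begin{equation}\label{eq:test}
r_n\le4(B+2/\sqrt n).
\end{equation}

\section{Minimax Analysis}\label{sec:rates}

\subsection{Testability}

\begin{thm}\label{th:iff}
\begin{enumerate}[label=(\alph*)]
\item If $d(\gamma,\gamma)<\infty$ for every $\gamma>0$, then $r_n\to0$.
\item In the binary case, if $d(\gamma,\eta)=\infty$, then for every $n$ and every test, the infimum of the power over the laws in $\mathcal P$ with $\Delta\ge\gamma\eta$ is at most the size.
\end{enumerate}
Hence, in the binary case, $r_n\to0$ if and only if $d(\gamma,\gamma)<\infty$ for every $\gamma>0$.
\end{thm}

To quantify this result, define
\[
\Psi_n=\sup_{0<\gamma,\eta\le1}\Big(\gamma\wedge\sqrt{\tfrac{d(\gamma,\eta)}{n}}\Big)\Big(\eta\wedge\sqrt{\tfrac{d(\gamma,\eta)}{n}}\Big),\qquad
\underline\Psi_n=\sup_{0<\gamma,\eta\le1}\gamma\eta\Big(1\wedge\tfrac{d(\gamma,\eta)}{n}\Big).
\]
Since $(x\wedge y)^2\le xy\le x\wedge y$ on $[0,1]^2$, we have $\Psi_n^2\le\underline\Psi_n\le\Psi_n$.

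\begin{thm}\label{th:dim}
\begin{enumerate}[label=(\alph*)]
\item For any classes, $r_n\le C(n^{-1/2}+\Psi_n\log^7n)$.
\item In the binary case with convex classes, $r_n\ge C^{-1}(n^{-1/2}+\underline\Psi_n/\log^2n)$.
\end{enumerate}
\end{thm}

In our example, (\ref{eq:mono}) gives $\Psi_n\le\sup_{x>0}\{x\wedge1/(4nx)\}=1/(2\sqrt n)$. So $r_n\le Cn^{-1/2}\log^7n$, although neither regression can be estimated consistently uniformly over designs.

The two bounds also settle a case where nothing is assumed about the regression under test. In the binary case, let $\M$ contain all measurable functions with values in $[-1/2,1/2]$. Let $\F$ be any convex class whose largest $\eta$-shattered sets have size of order $\eta^{-1/b}$, with $b<1/2$. Then $\Psi_n$ and $\underline\Psi_n$ are both of order $n^{-b}$, and so is $r_n$ up to logarithms.

\subsection{Beyond the Product of Rates}

The next result places no restriction on $m$ or $\iota_s$. Let $\M_0\subset\M_1\subset\cdots$ and $\F_0\subset\F_1\subset\cdots$ be nonempty finite sets of measurable functions with values in $[-1,1]$, such that $\log(|\M_j||\F_j|)\le2^j$. One may think of series, trees, or networks that can be stored in a given number of bits. Let
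\[
e_j=\min_{v\in\M_j}\|m-v\|_n,\qquad f_j=\min_{v\in\F_j}\|\iota_s-v\|_n.
\]

\begin{thm}\label{th:oracle}
There is a statistic $\widehat\psi_s$, depending only on the data and on these sets, such that for every law with $|Y|\le1$, the root mean square of $\widehat\psi_s-\bar\psi_s$ given the design is at most
\[
C\Big[\min_{J\le J_n}\Big\{\sum_{j<J}(e_j\wedge\rho_j)(f_j\wedge\rho_j)+e_Jf_J\Big\}
+\min_{j\le J_n}\frac{e_j+f_j+\rho_j}{\sqrt n}+\frac{\log n}{n}\Big].
\]
\end{thm}

We now consider classes of polynomial entropy. Let $N(\gamma,\M,Q)$ be the $\gamma$-covering number of $\M$ in $L^2(Q)$.

\begin{hp}\label{A2}
There are $A,a,b>0$ such that $\log N(\gamma,\M,Q)\le A\gamma^{-1/a}$ and $\log N(\gamma,\F,Q)\le A\gamma^{-1/b}$ for all $\gamma>0$ and all finitely supported probabilities $Q$.
\end{hp}

\begin{thm}\label{th:ent}
Let $\kappa=(a+b)/(1+2\min(a,b))$. Here $C$ may depend on $A$, $a$, and $b$.
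\begin{enumerate}[label=(\alph*)]
\item Under Assumption \ref{A2} with $\max(a,b)<1/2$, $r_n\le Cn^{-\kappa}$.
\item For any $a,b\in(0,1/2)$, there are classes that satisfy Assumption \ref{A2} for some $A$ and for which $r_n\ge C^{-1}n^{-\kappa}$ in the binary case. This holds even if $W$ is known to be uniform on $[0,1]$.
\item Under Assumption \ref{A2} with $\max(a,b)>1/2$, there is a statistic such that $n\E(\widehat\psi_s-\bar\psi_s)^2\to0$, uniformly in $s$ and over $\mathcal P$.
\end{enumerate}
\end{thm}

For $a<b<1/2$, three exponents can be compared:
\[
\frac a{1+2a}+\frac b{1+2b}\ <\ \frac{a+b}{1+a+b}\ <\ \frac{a+b}{1+2a}.
\]
The first corresponds to the product of the usual estimation rates. The second comes from optimizing the single-level bound $\rho_J^2+e_Jf_J$. The third is $\kappa$. For $a=0.1$ and $b=0.4$, they are about $0.31$, $0.33$, and $0.42$.

\section{Bootstrap Tests}\label{sec:boot}

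The critical value of Section \ref{sec:stat} is conservative. In the setting of Theorem \ref{th:ent}(c), it can be replaced by a bootstrap one. Let $\widehat m$ and $\widehat\iota_s$ be any estimators with values in $[-1,1]$, and let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of the sample. Denote by $q_{1-\alpha}$ the conditional $1-\alpha$ quantile of
\[
S_n^*=\int\Big(n^{-1/2}\sum_{i=1}^n\xi_i\,(Y_i-\widehat m(W_i))(\phi_s(X_i)-\widehat\iota_s(W_i))\Big)^2d\mu(s).
\]

\begin{prop}\label{prop:boot}
Let Assumption \ref{A2} hold with $\max(a,b)>1/2$, and let $S_n$ be based on the statistic of Theorem \ref{th:ent}(c). Fix $\alpha\in(0,1)$ and a law in $\mathcal P$ under which $\|\widehat m-m\|_n^2+\int\|\widehat\iota_s-\iota_s\|_n^2\,d\mu(s)=o_P(1)$.
\begin{enumerate}[label=(\alph*)]
\item If $H_0$ holds and $\int\E(\varepsilon^2u_s^2)\,d\mu(s)>0$, then $\Pr(S_n>q_{1-\alpha})\to\alpha$.
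\item If $\Delta>0$, then $\Pr(S_n>q_{1-\alpha})\to1$.
\end{enumerate}
\end{prop}

No rate is required of $\widehat m$ or $\widehat\iota_s$, there is no trimming, and $W$ need not have a density.

\section{Concluding Remarks}\label{sec:concl}

Testability of encompassing depends on whether the two nuisance classes are complex at the same points. Two questions remain open. First, we have not found the exact rate for every pair of classes. The bounds of Theorem \ref{th:dim} can differ, and Theorem \ref{th:ent} is sharp only in the worst case over classes with given entropies. For H\"older classes and regular designs, the methods cited in the introduction can be faster. Second, the program (\ref{eq:prog}) has exponential size. Our results show what can be attained statistically, and efficient algorithms for particular classes are still to be found.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:core}}

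Rounding changes $\bar\psi$ by at most $4/n$. By Jensen's inequality, it is enough to show that the value of (\ref{eq:prog}) is at most $C$. From now on $(Y_i,Z_i)$ denotes the rounded pair.

The risks in (\ref{eq:prog}) are continuous convex functions on a compact convex set. By the minimax theorem (Fan, 1953), the value equals the supremum, over finitely supported priors on $\theta$, of the smallest average risk. Fix such a prior and let $P$ be the joint law of $(\theta,D)$. Let $D_{i-1}$ collect the first $i-1$ pairs, and set
\[
\bar m_i=\E(Y_i|D_{i-1}),\qquad\bar\iota_i=\E(Z_i|D_{i-1}),\qquad
g(D)=n^{-1}\sum_i(Y_i-\bar m_i)(Z_i-\bar\iota_i),
\]
with zero predictions after histories of probability zero. Then $g(D)-\bar\psi=U+V$, where
\begin{align*}
U&=n^{-1}\sum_i\big[(m_i-\bar m_i)(Z_i-\iota_i)+(\iota_i-\bar\iota_i)(Y_i-m_i)\big],\\
V&=n^{-1}\sum_i(m_i-\bar m_i)(\iota_i-\bar\iota_i).
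\end{align*}
Fix $r$ such that $G_r=\{r(\theta)=r\}$ has probability $\exp(-x_r)>0$. Let $G\subset G_r$ be any event, possibly depending on the data, with probability $\exp(-x)>0$. Write $Q=P(\cdot|G)$.

\medskip\noindent\emph{Step 1: an information bound.}
On $G_r$, let $T_j$ list the cells containing $(m,\iota)$ in descriptions $0,\dots,j$ of the chain of $\Theta_r$. It is a function of $\theta$ with at most $\exp(2^{j+1})$ values. Define
\[
m_i^j=\E_Q(m_i|D_{i-1},T_j),\qquad\iota_i^j=\E_Q(\iota_i|D_{i-1},T_j).
\]
We claim that
\begin{equation}\label{eq:info}
\sum_i\E_Q(m_i^j-\bar m_i)^2\le8(x+2^j),
\end{equation}
and likewise for $\iota$.

By Pinsker's inequality, the squared difference between the means of a variable in $[-1,1]$ under two laws is at most twice their Kullback--Leibler divergence. The measure $Q(\cdot|T_j=t)$ is $P$ conditioned on an event of probability $\exp(-x)Q(T_j=t)$. So the law of $D$ under this measure has divergence at most $x-\log Q(T_j=t)$ from its law under $P$. Applying the chain rule for divergences and averaging over $t$,
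\[
\sum_i\E_Q\big(\E_Q(Y_i|D_{i-1},T_j)-\bar m_i\big)^2\le2(x+2^{j+1}).
\]
Next, the divergence of $Q$ from $P$ is $x$. This bounds the $Q$-average divergence between the two conditional laws of $D$ given $\theta$. As $\E_P(Y_i|D_{i-1},\theta)=m_i$, the chain rule gives
\[
\sum_i\E_Q\big(\E_Q(Y_i|D_{i-1},\theta)-m_i\big)^2\le2x.
\]
Conditioning on $(D_{i-1},T_j)$, Jensen's inequality yields $\sum_i\E_Q(\E_Q(Y_i|D_{i-1},T_j)-m_i^j)^2\le2x$. Together with the first bound, this proves (\ref{eq:info}).

\medskip\noindent\emph{Step 2: chaining.}
Let $J$ attain the minimum that defines $\Gamma_r$. Let $k$ be the smallest $j\le J$ with $2^j\ge x$, or $k=J$ if there is none. In both cases $2^k\le1+2x$. Put $\nabla_jm_i=m_i^{j+1}-m_i^j$ for $j<J$ and $\nabla_Jm_i=m_i-m_i^J$, and similarly for $\iota$. For fixed $i$, these are martingale increments in $j$ for a common filtration, and $\bar m_i,\bar\iota_i$ are functions of $D_{i-1}$. Hence
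\begin{equation}\label{eq:diag}
\E_QV=\frac1n\sum_i\E_Q(m_i^k-\bar m_i)(\iota_i^k-\bar\iota_i)
+\sum_{j=k}^J\frac1n\sum_i\E_Q(\nabla_jm_i\,\nabla_j\iota_i).
\end{equation}
By (\ref{eq:info}) and the Cauchy--Schwarz inequality, the first term is at most $8(1+3x)/n$ in absolute value.

The blocks $I_{j\ell}$ and the reference vector $m^\circ$ at level $j$ are functions of $T_j$. Given $(D_{i-1},T_j)$, the second moment of $\nabla_jm_i$ is at most the variance of $m_i$, and therefore at most the second moment of $m_i-m_i^\circ$. Thus
\[
\frac1n\sum_i\E_Q\big[\1(i\in I_{j\ell})(\nabla_jm_i)^2\big]\le e_{j\ell}^2.
\]
If $k\le j<J$, then $x\le2^j$, and (\ref{eq:info}) also gives
\[
\frac1n\sum_i\E_Q(\nabla_jm_i)^2\le\frac1n\sum_i\E_Q(m_i^{j+1}-\bar m_i)^2\le24\rho_j^2.
\]
The same bounds hold for $\iota$, with $f_{j\ell}$ in place of $e_{j\ell}$. We apply the Cauchy--Schwarz inequality block by block in (\ref{eq:diag}) to obtain
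\begin{equation}\label{eq:cond}
|\E(V|G)|\le24\{\Gamma_r+(1+x)/n\}.
\end{equation}

\medskip\noindent\emph{Step 3: second moments.}
For $y\ge0$, take for $G$ the part of $G_r$ where $V>24\{\Gamma_r+(1+x_r+y)/n\}$. If it has positive probability, (\ref{eq:cond}) forces $x>x_r+y$. So $P(G|G_r)\le\exp(-y)$. The same holds for $-V$, and integration gives
\[
\E(V^2|G_r)\le C\{\Gamma_r+(1+x_r)/n\}^2.
\]
Given $\theta$, the summands of $U$ are martingale differences in $i$, and $Y_i,Z_i$ have variances at most one. Therefore
\[
\E(U^2|G_r)\le\frac2n\E\big(\|m-\bar m\|_n^2+\|\iota-\bar\iota\|_n^2\,\big|\,G_r\big).
\]
With $G=G_r$, orthogonality and (\ref{eq:info}) show that, for every $j\le J_n$,
\[
\E_Q\|m-\bar m\|_n^2=\E_Q\|m-m^j\|_n^2+\E_Q\|m^j-\bar m\|_n^2\le\sum_\ell e_{j\ell}^2+8\rho_j^2+8x_r/n.
\]
The left side is also at most $4$, and the same is true for $\iota$. Hence $\E(U^2|G_r)\le C(\delta_r^2/n+x_r/n^2)$.

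The average risk of $g$ is thus at most
\[
C\sum_rP(G_r)\Big(1+\frac{x_r}{1+\log R}\Big)^2.
\]
The events $G_r$ with $x_r>\log R+y$ have total probability at most $\exp(-y)$, so this sum is bounded by an absolute constant. \qed

\subsection{Proof of Theorem \ref{th:iff}}

Here and below, $\Theta$ is the set of pairs $(m,\iota)\in\M\times\F$ evaluated at the design.

(a) Fix $\gamma\in(0,1]$. Lemma \ref{lem:cover} gives a description of length $h=Cd(\gamma,\gamma)\log^2(10n/\gamma^2)$ with two blocks, of accuracies $(6\gamma,2)$ and $(2,9\gamma)$. Let $J\ge0$ be the smallest integer with $2^J\ge h$, so that $J\le J_n$ for large $n$. We use this description at level $J$, and the trivial one, with one cell and accuracies $(1,1)$, at all other levels. Then $\Gamma\le(2h+1)/n+30\gamma$. Proposition \ref{prop:core} with $R=1$ and (\ref{eq:test}) give $\limsup r_n\le C\gamma$, and $\gamma$ is arbitrary.

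(b) All our lower bounds use laws of the form
\begin{equation}\label{eq:law}
\Pr(Y=y,X=x|W)=\tfrac14\big\{(1+ym(W))(1+x\iota(W))+yx\,c(W)\big\},\qquad y,x\in\{-1,1\},
\end{equation}
where $|m|,|\iota|\le1/2$ and $|c|\le1/4$. The two regressions are $m$ and $\iota$, and $\psi=\E c(W)$.

Fix $k$ and $\zeta$, take the objects given by Lemma \ref{lem:extract}, and let $W$ be uniform on $S$. Let $\sigma,\sigma'$ be independent and uniform on $\{-1,1\}^S$. Under the null prior, $(m,\iota,c)=(m_\sigma,\iota_\sigma,0)$. Under the alternative prior, $(m,\iota,c)=(m_\sigma,\iota_{\sigma'},m_1\iota_1)$, so that $\psi\ge\gamma\eta$.

Replacing $m_\sigma$ by $m_0+\sigma m_1$ and $\iota_\sigma$ by $\iota_0+\sigma\iota_1$ changes each law of the sample by at most $Cn\zeta$ in total variation. After this replacement, suppose the $W_i$ are distinct, which has probability at least $1-n^2/k$. Under both priors, the pairs are then independent given the design, with probabilities
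\[
\tfrac14\{1+ym_0+x\iota_0+yx(m_0\iota_0+m_1\iota_1)\}
\]
evaluated at $W_i$. The two mixtures are thus within $n^2/k+Cn\zeta$ in total variation. Let $k\to\infty$ and $\zeta\to0$. \qed

\subsection{Proof of Theorem \ref{th:dim}}

(a) Let $\mathcal E=\{2^{-k}:0\le k\le J_n\}$, so that $|\mathcal E|^2\le C\log^2n$. At level $j$, call $(\gamma,\eta)\in\mathcal E^2$ \emph{small} if $d(\gamma,\eta)\le2^j/(C_0\log^4n)$, and \emph{large} otherwise. Take the common refinement of the partitions of Lemma \ref{lem:cover} over all small pairs. For a large enough absolute constant $C_0$, it has at most $\exp(2^j)$ cells.

Fix a cell and use any of its members as reference. Let $v_i,v_i'\le2$ be the oscillations of $m_i$ and $\iota_i$ over the cell. The indices with $v_i\le9/n$ form one block, of accuracies $(9/n,2)$. The remaining indices with $v_i'\le9/n$ form another, of accuracies $(2,9/n)$. For any other index, there is a unique $(\gamma,\eta)\in\mathcal E^2$ with
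\[
9\gamma<v_i\le18\gamma,\qquad9\eta<v_i'\le18\eta.
\]
This pair is large by Lemma \ref{lem:cover}. We form one block for each large pair, of accuracies $(18\gamma,18\eta)$.

For a large pair, $\rho_j^2\le C_0\,d(\gamma,\eta)\log^4n/n$, so
\[
(18\gamma\wedge\rho_j)(18\eta\wedge\rho_j)\le C\Psi_n\log^4n.
\]
At level $J_n$, the same bound holds for $18^2\gamma\eta$ because $\rho_{J_n}\ge1$. Summing over pairs and levels, $\Gamma\le C(\Psi_n\log^7n+n^{-1}\log n)$. Since $\delta\le1$, Proposition \ref{prop:core} and (\ref{eq:test}) give the result.

(b) When $c=0$, the probabilities in (\ref{eq:law}) are at least $1/16$. Changing $c$ from $0$ to $c_0$ at one design point thus gives a chi-square divergence of at most $4c_0^2$ per observation. By Pinsker's inequality, the law of the sample moves by at most $\sqrt{2n}|c_0|$ in total variation. A degenerate $W$ and $c_0=1/(10\sqrt n)$ show that $r_n\ge1/(10\sqrt n)$.

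For the second term we match moments, as in Wu and Yang (2016) and Zeng et al.\ (2024). Fix $(\gamma,\eta)$, and let $L=\lceil\log n\rceil$ and $k=(d(\gamma,\eta)-1)\wedge\lfloor n/100\rfloor$. We may assume that $n$ exceeds an absolute constant and that $k\ge160L^4$, since otherwise the bound just proved is enough.

Let $\{w_0,\dots,w_k\}$ be shattered by both classes, around $m_0$ and $\iota_0$. On this set, the convex hull of the $2^{k+1}$ shattering functions from $\M$ contains the cube $m_0+[-\gamma,\gamma]^{k+1}$, because its support function dominates that of the cube. The same holds for $\F$. Note that $\gamma,\eta\le1/2$.

By Markov's polynomial inequality, the functional $v\mapsto v'(0)$ has norm $2L^2$ on polynomials of degree at most $L$ with the supremum norm on $[0,1]$. The Hahn--Banach and Riesz theorems then give a signed measure $\nu$ on $[0,1]$ such that $|\nu|$ is a probability and
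\[
\int\lambda\,d\nu=\frac1{2L^2},\qquad\int\lambda^t\,d\nu=0\quad(2\le t\le L).
\]
Independently for $i=1,\dots,k$, draw $\lambda_i$ from $|\nu|$, an independent fair sign $\sigma_i$, and a sign $\tau_i$. Under prior $0$, $\tau_i$ is fair and independent of the rest. Under prior $1$, $\tau_i=(d\nu/d|\nu|)(\lambda_i)$. Give $w_i$ a probability proportional to $\lambda_i$, where $\lambda_0=2n$. In (\ref{eq:law}), take $(m,\iota,c)=(m_0,\iota_0,0)$ at $w_0$, and
\[
(m,\iota,c)=(m_0+\gamma\sigma_i,\ \iota_0+\eta\tau_i\sigma_i,\ -\gamma\eta\tau_i)\quad\text{at }w_i,\ i\ge1.
\]

Suppose first that we observe independent Poisson numbers of pairs at the points $w_i$, with means $\lambda_i$. For $i\ge1$, given $(\lambda_i,\tau_i)=(\lambda,\tau)$, a list $z$ of $t$ pairs at $w_i$ has probability
\[
\exp(-\lambda)\frac{\lambda^t}{t!}\{K_t(z)+\tau K_t'(z)\},\qquad\sum_z|K_t'(z)|\le1.
\]
Here $K_0'=K_1'=0$, because the average of (\ref{eq:law}) over $\sigma_i$ does not depend on $\tau_i$. The probabilities of $z$ under the two priors differ by $K_t'(z)\int\exp(-\lambda)\lambda^t\,d\nu/t!$. On expanding the exponential, only powers above $L$ remain. The two laws of the Poisson data are therefore within $k\sum_{t>L}2^t/t!=o(1)$ in total variation. With probability tending to one, uniformly in the parameters, there are at least $n$ observations, and $n$ of them drawn at random form a random sample. So for large $n$, the two mixtures for a sample of size $n$ are within $1/10$.

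Let $\Lambda=\sum_{i\ge1}\lambda_i\tau_i$. Under prior $1$, $\Lambda$ has mean $k/(2L^2)$ and variance at most $k$. With probability at least $9/10$ it exceeds $k/(4L^2)$, and then
\[
|\psi|=\frac{\gamma\eta\Lambda}{\sum_{i\ge0}\lambda_i}\ge\frac{\gamma\eta k}{12nL^2}.
\]
Under prior $0$, we change $c(w_0)$ to $\gamma\eta\Lambda/(2n)$, which makes $\psi$ exactly zero. This moves the mixture by at most $\sqrt{2n}\sqrt k/(8n)\le1/10$. The two errors of any test thus add up to at least $7/10$, and $r_n\ge\gamma\eta k/(12nL^2)$. Take the supremum over $(\gamma,\eta)$. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

Fix the design. For each $(m,\iota)\in[-1,1]^{2n}$, round $\max(e_j,1/n)$ and $\max(f_j,1/n)$ up to powers of two. This gives two nonincreasing sequences of length $J_n+1$ with values in a set of at most $J_n+2$ elements. There are at most $16^{J_n+1}\le256n^4$ such pairs of sequences. Let the sets $\Theta_r$ collect the $(m,\iota)$ that share the same pair.

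Partitioning $\Theta_r$ according to the nearest elements of $\M_j$ and $\F_j$ gives a chain with single blocks, whose accuracies are the rounded values. These are at most $2e_j+2/n$ and $2f_j+2/n$. Rounding therefore increases $\Gamma$ by at most a factor $4$ plus $Cn^{-1}\log n$, and $\delta$ by at most a factor $2$ plus $C/n$. Apply Proposition \ref{prop:core}. \qed

\subsection{Proof of Theorem \ref{th:ent}}

The arguments are symmetric in the two classes, so we take $a\le b$.

(a) and (c). For every design, Assumption \ref{A2} gives a chain with single blocks and accuracies $e_j=(2A/2^j)^a$ and $f_j=(2A/2^j)^b$. Choose $J\le J_n$ with $2^J$ of order $n^{1/(1+2a)}$. Then $\delta\le Cn^{-a/(1+2a)}$ and
\[
\Gamma\le\sum_{j<J}\rho_j(f_j\wedge\rho_j)+Cn^{-\kappa}.
\]
If $b<1/2$, the sum is at most $C2^{J(1/2-b)}/\sqrt n\le Cn^{-\kappa}$, and $\kappa<1/2$. If $b>1/2$, splitting the sum where $2^j$ is of order $n^{1/(1+2b)}$ bounds it by $Cn^{-2b/(1+2b)}=o(n^{-1/2})$, and $\kappa>1/2$. Both statements follow from Proposition \ref{prop:core} and (\ref{eq:test}).

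(b) Let $\chi_2,\chi_3,\dots$ be Rademacher functions on $[0,1]$. They take values $\pm1$, have mean zero, and are orthonormal. Let
\[
\M=\{t\chi_l:\ l\ge2,\ |t|\le\tfrac12(\log_2l)^{-a}\},
\]
and define $\F$ in the same way with $b$. To cover $\M$ at radius $\gamma$ in the supremum norm, one only needs the zero function and a grid for $t$ at each $l$ with $\log_2l\le(2\gamma)^{-1/a}$. So Assumption \ref{A2} holds.

Let $k=\lceil n^{1/(1+2a)}\rceil$, $\gamma=k^{-a}/10$, and $\eta=k^{-b}/10$. Let $W$ be uniform. The alternative is (\ref{eq:law}) with $(m,\iota,c)=(0,0,\gamma\eta)$. The null prior is $(\gamma\chi_l,\eta\chi_l,0)$, with $l$ uniform on $\{2,\dots,2^k\}$. Relative to the alternative, one observation has likelihood ratio $1+\chi_l(W)v(Y,X)$, where
\[
v(y,x)=\frac{y\gamma+x\eta}{1+yx\gamma\eta},\qquad|v|\le3\gamma.
\]
Under the alternative, $W$ is independent of $(Y,X)$. By orthonormality and $n\gamma^2\le k/100$, the chi-square divergence of the null mixture from the alternative is at most
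\[
\frac{(1+9\gamma^2)^n-1}{2^k-1}\le\frac{\exp(0.09k)-1}{2^k-1}\le\frac{0.09}{\log2},
\]
where the last step uses convexity. The total variation distance is below $1/4$, so $r_n\ge\gamma\eta\ge C^{-1}n^{-\kappa}$. \qed

\subsection{Proof of Proposition \ref{prop:boot}}

(a) The functions $s\mapsto\varepsilon_iu_{is}$ are bounded, centered, and i.i.d.\ in the separable Hilbert space $L^2(\mu)$. By the central limit theorem and Theorem \ref{th:ent}(c), $S_n$ converges in law to $\int\mathbb G_s^2\,d\mu(s)$, where $\mathbb G$ is a nonzero centered Gaussian element. The limit has a continuous distribution function that is strictly increasing on $(0,\infty)$.

Replace the estimated functions in the bootstrap process by the true ones. Given the sample, the expected squared norm of the change is at most $8\|\widehat m-m\|_n^2+8\int\|\widehat\iota_s-\iota_s\|_n^2\,d\mu(s)=o_P(1)$. The resulting process is conditionally Gaussian. By the law of large numbers, its covariance operator converges almost surely in trace norm to that of $\mathbb G$. Hence $q_{1-\alpha}$ converges in probability to the $1-\alpha$ quantile of the limit.

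(b) The conditional mean of $S_n^*$ is at most $16$, so $q_{1-\alpha}\le16/\alpha$, whereas $S_n/n\to\Delta^2$ in probability. \qed

\subsection{Auxiliary Lemmas}

A family $\mathcal H\subset\{-1,1,*\}^N$ shatters a set of coordinates if every pattern of signs appears on it. Its dimension is the largest size of such a set. The first lemma is due to Alon et al.\ (2021), and we recall their argument.

\begin{lem}\label{lem:partial}
If $\mathcal H$ has dimension at most $d$, it can be partitioned into at most $(N+1)^{d\log_2(N+1)}$ cells so that no two members of a cell have opposite signs at any coordinate.
\end{lem}

\begin{proof}
For $\mathcal G\subset\mathcal H$, let $\operatorname{sh}(\mathcal G)$ count the sets it shatters, including the empty set if $\mathcal G\ne\emptyset$. Then $\operatorname{sh}(\mathcal H)\le(N+1)^d$. Let $\mathcal G_{i,y}=\{h\in\mathcal G:h_i=y\}$. A set shattered by both $\mathcal G_{i,1}$ and $\mathcal G_{i,-1}$ is shattered by $\mathcal G$ with and without $i$. So $\operatorname{sh}(\mathcal G)\ge\operatorname{sh}(\mathcal G_{i,1})+\operatorname{sh}(\mathcal G_{i,-1})$.

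Given $h\in\mathcal H$, start from $\mathcal G=\mathcal H$ and scan the coordinates. At $i$, guess the sign $y$ that maximizes $\operatorname{sh}(\mathcal G_{i,y})$, with $y=1$ in case of a tie. If $h_i=-y$, record $i$ and replace $\mathcal G$ by $\mathcal G_{i,-y}$. Each record at least halves $\operatorname{sh}(\mathcal G)$, and $h$ stays in $\mathcal G$, so there are at most $d\log_2(N+1)$ records. The recorded set determines a vector of signs that agrees with $h$ wherever $h_i\ne*$. Group the members of $\mathcal H$ by recorded set.
\end{proof}

\begin{lem}\label{lem:cover}
Let $\gamma,\eta\in(0,1]$ and $d(\gamma,\eta)<\infty$. For any design, $\Theta$ can be partitioned into at most $\exp\{Cd(\gamma,\eta)\log^2(10n/(\gamma\eta))\}$ cells with the following property. For each cell and each $i$, the oscillation of $m_i$ over the cell is at most $6\gamma$, or that of $\iota_i$ is at most $9\eta$.
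\end{lem}

\begin{proof}
Take as coordinates the triples $(i,v,v')$ with $v\in\gamma\mathbb Z\cap[-1,1]$ and $v'\in\eta\mathbb Z\cap[-1,1]$. There are at most $9n/(\gamma\eta)$ of them. For $\tau\in\{-1,1\}$, map $(m,\iota)$ to the vector whose entry at $(i,v,v')$ is the sign $y$ if
\[
y(m_i-v)\ge\gamma\quad\text{and}\quad\tau y(\iota_i-v')\ge\eta,
\]
and is $*$ if neither sign qualifies. Two coordinates attached to the same point of $\mathcal W$ cannot be shattered, since the patterns $(1,-1)$ and $(-1,1)$ would order their thresholds $v$ in opposite ways. A shattered set of coordinates thus gives as many points shattered by both classes. So each of the two families has dimension at most $d(\gamma,\eta)$. Apply Lemma \ref{lem:partial} to both and take the common refinement.

Two members of a cell cannot differ both by $3\gamma$ or more in $m_i$ and by $3\eta$ or more in $\iota_i$. Otherwise, suitable grid points between their values would give them opposite signs for one $\tau$. Now suppose two members differ by more than $6\gamma$ in $m_i$. Their values of $\iota_i$ are within $3\eta$ of each other. Any other member differs from one of them by more than $3\gamma$ in $m_i$, hence by less than $3\eta$ in $\iota_i$. The oscillation of $\iota_i$ is then at most $9\eta$.
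\end{proof}

\begin{lem}\label{lem:extract}
In the binary case, let $d(\gamma,\eta)=\infty$. For any $k\ge1$ and $\zeta>0$, there are a set $S$ of $k$ points and functions $m_0,\iota_0$, $m_1\ge\gamma$, and $\iota_1\ge\eta$ on $S$, with $|m_0|+m_1\le1/2$ and $|\iota_0|+\iota_1\le1/2$, such that the following holds. For each $\sigma\in\{-1,1\}^S$, some $m_\sigma\in\M$ and $\iota_\sigma\in\F$ are within $\zeta$ of $m_0+\sigma m_1$ and $\iota_0+\sigma\iota_1$ on $S$.
\end{lem}

\begin{proof}
Take $N$ points $w_i$ shattered by both classes. For each $\omega\in\{-1,1\}^N$, choose $m^\omega\in\M$ and $\iota^\omega\in\F$ that realize this pattern. Partition $[-1/2,1/2]^2$ into $K$ squares of side at most $\zeta$. For each ordered pair of squares $(R_1,R_{-1})$, map $\omega$ to the vector whose $i$th entry is $\omega_i$ if $(m^\omega(w_i),\iota^\omega(w_i))\in R_{\omega_i}$, and $*$ otherwise.

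Any two distinct patterns have opposite signs at some coordinate in one of these $K^2$ families. If all families had dimension below $k$, Lemma \ref{lem:partial} would give $2^N\le(N+1)^{K^2k\log_2(N+1)}$, which fails for large $N$. So one family shatters a set $S$ of $k$ points. For $\sigma\in\{-1,1\}^S$, let $(m_\sigma,\iota_\sigma)$ be a pair that realizes $\sigma$ in this family. Define $m_0\pm m_1$ and $\iota_0\pm\iota_1$ as the values of the pairs chosen for the two constant patterns. The bounds on $m_1$ and $\iota_1$ follow from shattering. The approximation holds because equal signs correspond to the same square.
\end{proof}

\section*{References}
\footnotesize
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Alon, N., S. Hanneke, R. Holzman, and S. Moran (2021): ``A Theory of PAC Learnability of Partial Concept Classes,'' \emph{IEEE Symposium on Foundations of Computer Science}.
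\item Asadi, A., E. Abbe, and S. Verd\'u (2018): ``Chaining Mutual Information and Tightening Generalization Bounds,'' \emph{Advances in Neural Information Processing Systems}, 31.
\item Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023): ``The Fundamental Limits of Structure-Agnostic Functional Estimation,'' arXiv:2305.04116.
\item Bartlett, P. L., P. M. Long, and R. C. Williamson (1996): ``Fat-Shattering and the Learnability of Real-Valued Functions,'' \emph{Journal of Computer and System Sciences}, 52, 434--452.
\item Bierens, H. J. (1982): ``Consistent Model Specification Tests,'' \emph{Journal of Econometrics}, 20, 105--134.
\item Blundell, R. and J. L. Horowitz (2007): ``A Non-Parametric Test of Exogeneity,'' \emph{Review of Economic Studies}, 74, 1035--1058.
\item Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2019): ``Minimax Semiparametric Learning with Approximate Sparsity,'' arXiv:1912.12213.
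\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and Structural Parameters,'' \emph{Econometrics Journal}, 21, C1--C68.
\item Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey, and J. M. Robins (2022): ``Locally Robust Semiparametric Estimation,'' \emph{Econometrica}, 90, 1501--1535.
\item Dudley, R. M. (1967): ``The Sizes of Compact Subsets of Hilbert Space and Continuity of Gaussian Processes,'' \emph{Journal of Functional Analysis}, 1, 290--330.
\item Fan, K. (1953): ``Minimax Theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.
\item Gouri\'eroux, C. and A. Monfort (1995): ``Testing, Encompassing, and Simulating Dynamic Econometric Models,'' \emph{Econometric Theory}, 11, 195--228.
\item Gu, Y. (2026): ``Optimal Use of a Black-Box Learner in Semiparametric Estimation,'' arXiv:2607.21541.
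\item Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): ``Optimally Taming Biases in Black-Box Models for Efficient Semiparametric Estimation,'' arXiv:2606.06368.
\item Hirshberg, D. A. and S. Wager (2021): ``Augmented Minimax Linear Estimation,'' \emph{Annals of Statistics}, 49, 3206--3227.
\item Hu, L. and C. Peale (2023): ``Comparative Learning: A Sample Complexity Theory for Two Hypothesis Classes,'' \emph{Innovations in Theoretical Computer Science}.
\item Lapenta, E. and P. Lavergne (2022): ``Encompassing Tests for Nonparametric Regressions,'' arXiv:2203.06685.
\item McGrath, S. and R. Mukherjee (2022): ``Nuisance Function Tuning and Sample Splitting for Optimally Estimating a Doubly Robust Functional,'' arXiv:2212.14857.
\item Mizon, G. E. and J.-F. Richard (1986): ``The Encompassing Principle and Its Application to Testing Non-Nested Hypotheses,'' \emph{Econometrica}, 54, 657--678.
\item Newey, W. K. and J. M. Robins (2017): ``Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation,'' cemmap working paper CWP41/17.
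\item Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): ``Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals,'' arXiv:0805.3040.
\item Shah, R. D. and J. Peters (2020): ``The Hardness of Conditional Independence Testing and the Generalised Covariance Measure,'' \emph{Annals of Statistics}, 48, 1514--1538.
\item Song, X. and J. Yuan (2026): ``Testing Exogeneity in Nonparametric Instrumental Variable Models,'' arXiv:2611.01806.
\item Wu, Y. and P. Yang (2016): ``Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation,'' \emph{IEEE Transactions on Information Theory}, 62, 3702--3720.
\item Yang, Y. and A. Barron (1999): ``Information-Theoretic Determination of Minimax Rates of Convergence,'' \emph{Annals of Statistics}, 27, 1564--1599.
\item Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024): ``Causal Inference with High-Dimensional Discrete Covariates,'' arXiv:2405.00118.
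\end{list}

\end{document}
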